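\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\fA}{\mathcal{A}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\title{The Complexity of Optimal Behavior Policy Design\\ for Multi-Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One behavior policy can evaluate $K$ target policies without bias. Liu, Chen and Zhang asked for the behavior policy of least total variance and solved a one-step version of that problem. We determine the complexity of the full problem. For horizon $T$ and nonnegative rewards with bounded return, we come within $\eps$ of the least total variance using $\poly(K/\eps)\,(|\fA|T)^{O(\log\log(K/\eps))}$ simulator queries per episode. The bound needs no similarity between the targets and does not depend on the number of states. We also prove that the exponent has the right order: for all but polylogarithmic horizons, $T^{\Omega(\log\log(K/\eps))}$ queries are necessary, even if a constant factor may be lost. Optimal sharing of samples therefore has almost polynomial, but not polynomial, cost.
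\end{abstract}

\section{Introduction}
Multi-policy evaluation asks for the values of $K$ target policies in one environment. It arises in reinforcement learning (RL) whenever checkpoints or hyperparameters are compared. Online episodes are costly, while estimates from a learned model have a bias that is hard to bound. \citet{liu2025multi} therefore use offline information only to design one shared behavior policy. That policy is run online, and importance sampling gives an unbiased estimate for every target.

They pose the design problem as the minimization of the summed variance. They then optimize a single step, assuming that every target acts on-policy afterwards, and show that the result beats on-policy evaluation when the targets are similar. This leaves open how to approach the actual minimum, and at what cost.

For one target, a Bellman equation over states gives the minimum \citep{liu2024odi}. For several, the best action depends on which targets still have large importance ratios. Ignoring these ratios can cost a factor exponential in the horizon $T$, even for two targets (Theorem~\ref{thm:opt}). Keeping them leads to dynamic programming over a continuous variable of dimension $K-1$. A grid for this variable is exponential in $K$, and tree search is exponential in $T$.

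We show that the true cost is far smaller, yet superpolynomial. For a fixed number of actions, and up to factors polynomial in $K/\eps$, the number of simulator queries needed to come within $\eps$ of the minimum is
\[
T^{\Theta(\log\log(K/\eps))}.
\]

On the positive side, Theorem~\ref{thm:upper} attains this bound for arbitrary targets and any number of states. The same method meets, up to $\eps$, any bounded per-target variance requirements that some behavior policy meets (Corollary~\ref{cor:each}). It remains unbiased when the simulator is wrong (Corollary~\ref{cor:model}).

On the negative side, Theorem~\ref{thm:lower} gives the matching lower bound. In particular, $T^{\Omega(\log\log K)}$ queries are needed even when the transitions, the rewards and the value functions of all targets are known. In those instances the whole difficulty comes from sharing.

\section{Related Work}
\textbf{Multiple target policies.}
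For one decision, the optimal sampling distribution is a root sum of squares \citep{liu2025multi}, and \citet{beh2026} treat more general error criteria. \citet{jain2024} iterate a Markov update of this form and study monotone improvement. Neither this iteration nor the policy of \citet{liu2025multi} comes with a guarantee relative to the multi-step optimum. \emph{We compete with all behavior policies, Markov or not.} \citet{dann2023}, \citet{chen2025} and \citet{russo2025} bound the online samples needed for high-probability accuracy in tabular MDPs. Our question is different: we fix an unbiased estimator, allow arbitrarily many states, and ask for the cost of minimizing its variance.

\textbf{A single target policy.}
Treating the second moment as a control objective is classical in rare-event simulation \citep{dupuis2004}. In RL, \citet{hanna2017} minimize it by gradient descent. \citet{liu2024odi} derive the optimal policy, its one-step approximation, and the modified reward $\hat r$ used below. Our Theorem~\ref{thm:opt} is their recursion written on histories, and serves as a starting point.

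\textbf{Planning with a simulator.}
General planning at a cost independent of the state space is exponential in the horizon \citep{kearns2002}. Structure can remove this dependence, as \citet{goldberg2018} show for optimal stopping at fixed accuracy. \citet{sen2026} study other nested multistage objectives. Our algorithm builds on iterated rollouts \citep{yan2004}, the Newton-like convergence of policy iteration \citep{puterman1979}, nested resampling of properly weighted samples \citep{naesseth2015}, and the median of means under heavy tails \citep{bubeck2013}. Our lower bound answers queries while reading hidden bits as rarely as possible, an idea from composition theorems for query complexity \citep{bendavid2018,gavinsky2019}. \emph{To our knowledge, no matching complexity bounds were known for behavior policy design with a simulator.}

\section{Background}
Consider a finite Markov decision process (MDP) with action set $\fA$, horizon $T$, initial distribution $p_0$, transition function $p$ and rewards $R_{t+1}=r(S_t,A_t)$. We assume throughout that $r\ge0$ and that the rewards of every possible trajectory sum to at most $1$. The targets $\pi^{(1)},\dots,\pi^{(K)}$ are Markov policies with value functions $v_{k,t}$ and $q_{k,t}$ and expected returns $J_k$.

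A history is a sequence $h=(s_0,a_0,\dots,s_t)$. We write $t$ and $s$ for its time and last state. A \emph{behavior policy} $\mu$ is any procedure that sees the history $H_t$ and announces a distribution $\mu_t$, from which $A_t$ is drawn. It may use memory and private coins. The per-decision importance sampling estimator \citep{precup2000} of $J_k$ is
\[
G_k\doteq\sum_{t=0}^{T-1}\rho^k_{0:t}R_{t+1},\qquad
\rho^k_{t:t'}\doteq\prod_{i=t}^{t'}\frac{\pi^{(k)}_i(A_i|S_i)}{\mu_i(A_i)}.
\]
Fix priorities $\lambda_k\in(0,1]$. \citet{liu2025multi} take $\lambda_k=1$. Define
\[
w_k(h)\doteq\sqrt{\lambda_k}\prod_{i<t}\pi^{(k)}_i(a_i|s_i),\qquad
w_k(h,a)\doteq w_k(h)\pi^{(k)}_t(a|s),\qquad W\doteq\sum_kw_k.
\]
We call $\mu$ \emph{admissible} if $\mu_t(a)>0$ whenever $w_k(H_t,a)q_{k,t}(S_t,a)>0$ for some $k$. Every $G_k$ is then unbiased (Theorem~\ref{thm:opt}). Hence the total variance $\sum_k\lambda_k\V(G_k)$ differs by the constant $\sum_k\lambda_kJ_k^2$ from
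\[
M(\mu)\doteq\sum_k\lambda_k\E[G_k^2].
\]
Let $M^*$ be the infimum of $M$ over admissible policies.

A \emph{query} names a triple $(t,s,a)$. It returns $r(s,a)$, a fresh sample from $p(\cdot|s,a)$, and the $K$ distributions $\pi^{(k)}_t(\cdot|s)$. A query may instead request a sample from $p_0$. A \emph{planner} is a behavior policy that learns about the instance through queries. Its cost is the expected number of queries in one episode.

Let $0<\eps\le1$ and $1\le\kappa\le K/\eps$. A planner is \emph{$(\kappa,\eps)$-accurate} if, on every instance, it is admissible and $M(\mu)\le\kappa M^*+\eps$. For $\kappa=1$, this says that its total variance is within $\eps$ of the minimum. Our bounds involve
\[
\ell\doteq\log_2\Big(2+\frac{\ln(K/\eps)}{\ln(2\kappa)}\Big),
\]
which has order $\log\log(K/\eps)$ when $\kappa$ is constant.

\section{Variance Reduction in Statistics}
We first record two facts about a single decision. The first gives the optimal sampling distribution and the loss from estimating it.

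\begin{lemma}[Allocation]\label{lem:alloc}
Let $Q:\fA\to(0,\infty)$, $Z\doteq\sum_a\sqrt{Q(a)}$ and $\mu'\doteq\sqrt Q/Z$. Every distribution $\mu$ has $\sum_aQ(a)/\mu(a)\ge Z^2$, with equality at $\mu'$.

Let $\eta\le1/3$. Suppose that random estimates satisfy $\hat Q(a)/Q(a)\in[1/C,C]$ and
$\Pr(|\hat Q(a)/Q(a)-1|>\eta)\le\eta/(2C^2)$ for all $a$. Then $\hat\mu\propto\hat Q^{1/2}$ has $\E[(\mu'(a)/\hat\mu(a))^2]\le1+4\eta$ for all $a$.
\end{lemma}

All proofs are in the appendix. The second fact lets us estimate an expensive sum with the help of a cheaper one. Let $f\ge0$ be a function on a finite set. A random pair $(\omega,Y)$ with $Y>0$ is \emph{proper} if $\E[Y\phi(\omega)]=\sum_\omega f(\omega)\phi(\omega)$ for every $\phi$. Suppose that for each $\omega$ we can draw a positive random number $\nu(\omega)$ with fresh coins. The \emph{score} $X\doteq Y/\nu(\omega)$ of a proper pair has mean $Q\doteq\sum_\omega f(\omega)\E[1/\nu(\omega)]$.

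To \emph{resample}, take $N$ independent copies $(\omega_b,Y_b,X_b)$ with average score $\bar X$. Draw an index $I$ with probability proportional to $X_I$, and return $(\omega',Y')\doteq(\omega_I,Y_I\bar X/X_I)$.

\begin{lemma}[Resampling]\label{lem:resample}
The pair $(\omega',Y')$ is proper, and for every $\phi\ge0$,
\[
\E[Y'^{4/3}\phi(\omega')]\le N^{-1/3}\E[Y^{4/3}\phi(\omega)]+Q^{1/3}\sum_\omega f(\omega)\,\E[\nu(\omega)]^{1/3}\phi(\omega).
\]
\end{lemma}

\section{Variance Reduction in Reinforcement Learning}
Let $\hat r_{k,t}\doteq r\,(2q_{k,t}-r)\ge r^2$, and define the cost $c(h,a)\doteq\sum_kw_k(h,a)^2\,\hat r_{k,t}(s,a)$. Set $V^*\doteq0$ at time $T$, and at earlier times
\begin{equation}\label{eq:bellman}
Q^*(h,a)\doteq c(h,a)+\sum_{s'}p(s'|s,a)V^*(h,a,s'),\qquad
V^*(h)\doteq\Big(\sum_a\sqrt{Q^*(h,a)}\Big)^2.
\end{equation}

\begin{theorem}[Optimal Behavior Policy]\label{thm:opt}
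(i) Every admissible $\mu$ has $\E[G_k]=J_k$ for all $k$, and for every $d\le T$,
\begin{equation}\label{eq:moment}
M(\mu)=\E\Big[\sum_t\frac{c(H_t,A_t)}{\prod_{i\le t}\mu_i(A_i)^2}\Big]\ge\E\Big[\frac{V^*(H_d)}{\prod_{i<d}\mu_i(A_i)^2}\Big].
\end{equation}
(ii) The policy $\mu^*(a|h)\propto\sqrt{Q^*(h,a)}$, taken uniform where $V^*(h)=0$, attains $M^*=\E[V^*(S_0)]$.

\noindent(iii) For every $\theta\in(0,\frac12]$ there is an instance with two targets, whose action probabilities differ by $2\theta$, where $M^*\le4$ but every admissible Markov policy has $M\ge2(1+8\theta^2)^{T/2}$.
\end{theorem}

Thus $\mu^*$ depends on the past through the state and the $K$ running importance ratios, and the ratios cannot be dropped. We now approximate $\mu^*$ without unrolling the $T$ levels of \eqref{eq:bellman}.

\textbf{A starting policy.}
Put $\zeta\doteq\eps/(8\kappa K^2)$ and $\Gamma_0\doteq2K/\zeta^2$. To keep values away from zero, we use the cost
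\[
\bar c(h,a)\doteq c(h,a)+\mathbf 1\{t=T-1\}\,\zeta^2\sum_kw_k(h,a)^2.
\]
Let $\bar V,\bar Q,\bar\mu$ be defined like $V^*,Q^*,\mu^*$ with $\bar c$ in place of $c$. A pair $(h,a)$ is \emph{live} if $W(h,a)>0$. Other pairs have $\bar Q=0$, so in the construction all sums range over live pairs. We start from the mixture of the targets, $\mu^0(a|h)\doteq W(h,a)/W(h)$. Its values are within a factor $\Gamma_0$ of $\bar V$.

A policy is \emph{fresh} if its announced distribution $\mu(\cdot|h)$ depends only on $h$ and on new coins. A \emph{continuation} of a pair $(h,a)$ at time $t$ is a possibly empty sequence $\omega=(s_{t+1},a_{t+1},\dots,s_i,a_i)$. Let $f(\omega)$ be the cost $\bar c$ of its final pair times the product of its transition probabilities. Let $\mu(\omega)\doteq\prod_{l=t+1}^i\mu(a_l|h_l)$, with independent factors. For a fresh policy supported exactly on the live actions, define
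\begin{equation}\label{eq:values}
Q^\mu(h,a)\doteq\sum_\omega f(\omega)\,\E[1/\mu(\omega)],\qquad
V^\mu(h)\doteq\sum_aQ^\mu(h,a)\,\E[1/\mu(a|h)].
\end{equation}
Then $Q^\mu=\bar c+\sum_{s'}p\,V^\mu$. Lemma~\ref{lem:alloc} gives $V^\mu\ge(\sum_a\sqrt{Q^\mu})^2$, and hence $V^\mu\ge\bar V$ by induction. Also $M(\mu)\le\E[V^\mu(S_0)]$ by \eqref{eq:moment}.

\begin{lemma}[Greedy Step]\label{lem:greedy}
Let $\mu$ be such a policy, and let $\mu'(a|h)\propto\sqrt{Q^\mu(h,a)}$.

\noindent(i) If $V^\mu\le e^x\bar V$ everywhere, then $V^{\mu'}\le e^{x\min(1,x)/2}\,\bar V$ everywhere.

\noindent(ii) For every fresh policy $\nu$ and live pair $(h,a)$, $\ \sum_\omega f(\omega)\,\E[\nu(\omega)]/\mu'(\omega)^2\le Q^\mu(h,a)$.
\end{lemma}

\textbf{The planner.}
By part (i), $O(\ell)$ exact greedy steps suffice. However, $Q^\mu$ is a sum of exponentially many terms, and simulating it raises three difficulties.

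First, estimating a second moment involves higher moments of importance ratios. Part (ii) bounds these for greedy policies. Second, simulation errors could compound from one level to the next. We let each level evaluate the noisy policy that the previous level actually plays, so errors are corrected like any other suboptimality. Third, plain rollouts would multiply the cost by $\poly(K/\eps)$ at every level. We filter each rollout through the cheaper levels by resampling, so that this factor is paid once in total.

Algorithm~\ref{alg} uses $x_0\doteq\ln\Gamma_0$, $\Gamma_{-1}\doteq\Gamma_0^2$ and, for $j\ge1$,
\[
x_j\doteq\tfrac34x_{j-1}\min(1,x_{j-1}),\quad\Gamma_j\doteq e^{x_j},\quad
\eta_j\doteq\frac{\min(1,x_j)}{6T},\quad N_j\doteq\Big\lceil\frac{(40\Gamma_{j-2})^3}{\eta_j^4}\Big\rceil.
\]
Let $n_j$ be the least odd integer that is at least $8\ln(2\Gamma_0^4/\eta_j)$. Let $L$ be the first index with $x_L\le\ln\kappa+\zeta$. For a trajectory, write $D_i\doteq R_{i+1}(R_{i+1}+2\sum_{l>i}R_{l+1})$.

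\begin{algorithm}[t]
\caption{Nested behavior planning (all calls use fresh coins)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Online:} at each step announce $\mu^L(\cdot|H_t)$.
\STATE \textbf{Policy $\mu^j(\cdot|h)$, $j\ge1$:} for each live $a$, form $n_j$ averages of $N_j$ scores from $\mathrm{Score}_{j-1}(h,a)$. Clip their median to $[2W(h,a)^2/\Gamma_0,\ 2\Gamma_0W(h,a)^2]$ to get $\hat Q(a)$. Return the distribution proportional to $\hat Q^{1/2}$.
\STATE \textbf{$\mathrm{Score}_j(h,a)$:} get $(\omega,Y)$ from $\mathrm{Draw}_j(h,a)$. Call $\mu^j$ at each history along $\omega$. Return $(\omega,Y)$ and the score $X=Y/\mu^j(\omega)$.
\STATE \textbf{$\mathrm{Draw}_j(h,a)$, $j\ge1$:} call $\mathrm{Score}_{j-1}(h,a)$ $N_j$ times and resample.
\STATE \textbf{$\mathrm{Draw}_0(h,a)$:} draw $k$ with probability $w_k(h,a)/W(h,a)$. Simulate $\pi^{(k)}$ from $(h,a)$ to the end. For $t\le i<T$ let $\bar D_i=D_i+\zeta^2\mathbf 1\{i=T-1\}$. Draw $i$ with probability proportional to $\bar D_i$. Return the continuation $\omega$ that ends at time $i$ and $Y=W(h,a)\,w_k(H_i,A_i)\sum_l\bar D_l$.
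\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper Bound]\label{thm:upper}
Algorithm~\ref{alg} is $(\kappa,\eps)$-accurate and makes at most
\[
\poly(K/\eps)\,(|\fA|T)^{O(\ell)}
\]
queries per episode. Its number of arithmetic operations obeys a bound of the same form.
\end{theorem}

The guarantee on the sum yields one for each target.

\begin{corollary}[Variance Reduction for Every Target]\label{cor:each}
Let $\beta_1,\dots,\beta_K\in[0,K]$ be given, and suppose some admissible policy has $\V(G_k)\le\beta_k$ for all $k$. Then an admissible planner achieves $\V(G_k)\le\beta_k+\eps$ for all $k$. Its cost is as in Theorem~\ref{thm:upper} with $\kappa=1$.
\end{corollary}

Take $\beta_k$ to be the on-policy variance of target $k$, or $K$ times that variance. These are the comparisons of \citet[Theorems 3 and 4]{liu2025multi} with equal sample sizes per target. Up to $\eps$, their similarity conditions are replaced by the necessary condition that some behavior policy succeeds.

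In practice the simulator is a model fitted to offline data. A defensive mixture \citep{hesterberg1995} controls the effect of its errors.

\begin{corollary}[Inexact Simulator]\label{cor:model}
Let the simulator and the environment have the same reward function, and let both satisfy our bound on returns. Suppose that the two trajectory distributions of each target are within $\Delta$ in total variation. For every $\alpha\in(0,\frac12]$, a planner with the cost of Theorem~\ref{thm:upper} for $\kappa=1$ is unbiased in the environment, and there it has $M\le M^*+\eps+6\alpha K^2+2K^2\Delta/\alpha$.
\end{corollary}

\section{Hardness Results}
\begin{theorem}[Lower Bound]\label{thm:lower}
Let $|\fA|=2$, $\lambda_k=1$, $\ell\ge8$ and $T\ge(256\ln(K/\eps))^4$. Every $(\kappa,\eps)$-accurate planner has cost greater than
\[
T^{(\ell-7)/8}
\]
on some instance. This holds even if the transition function is known. For $\eps=1$, it holds even if the rewards and the value functions of all targets are also known.
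\end{theorem}

For shorter horizons and fixed $|\fA|$, the bound of Theorem~\ref{thm:upper} is already polynomial in $K/\eps$. For longer horizons and $\ell\ge8$, the two theorems show that the optimal exponent of $T$ is $\Theta(\ell)$. With $T=K$ and $\eps=1$, no planner of polynomial cost achieves a constant factor. For small fixed $\beta>0$, a factor $(K/\eps)^\beta$ is achievable at polynomial cost, with optimal degree $\Theta(\log(1/\beta))$ in $T$. In the hard instances the state records the history, so restricting the benchmark to Markov policies does not help.

The proof exploits an asymmetry in \eqref{eq:bellman}: the environment averages values, while the agent averages their square roots. Suppose a fraction $g^{-1/2}$ of futures is $g$ times more costly than the rest. If the environment decides which future occurs, the value is about $\sqrt g$. If the agent decides, the value is at most $4$. We spread this decision over many steps of a hidden random walk. Learning who drives the walk then requires classifying $T^{\Omega(1)}$ futures. Each future is itself such a problem. The gap survives $\Omega(\log\log g)$ levels of nesting, and the query costs of the levels multiply.

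\section{Conclusion}
We have determined the order of the optimal horizon exponent for designing a shared behavior policy with a simulator. Near-minimum total variance is attainable without similarity conditions, at almost polynomial cost, and polynomial cost is impossible.

Our results concern per-decision importance sampling with nonnegative rewards. The constants are large, and we make no claim of practical speed. The lower bound uses exponentially many states. For a tabular instance of size $n$ and $\eps\ge1/n$, Theorem~\ref{thm:upper} gives time $n^{O(\log\log n)}$. Whether polynomial time is possible in that case remains open.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:alloc}}
The first claim is the Cauchy--Schwarz inequality. For the second, let $E_a\doteq\hat Q(a)/Q(a)$. By Jensen's inequality,
\[
\Big(\frac{\mu'(a)}{\hat\mu(a)}\Big)^2=\Big(\sum_b\mu'(b)\sqrt{E_b/E_a}\Big)^2\le\sum_b\mu'(b)\frac{E_b}{E_a}.
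\]
Always $E_b/E_a\le C^2$. Outside an event of probability at most $\eta/C^2$, we have $E_b/E_a\le(1+\eta)/(1-\eta)\le1+3\eta$. Hence $\E[E_b/E_a]\le1+4\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:resample}}
Index $b$ is chosen with probability $X_b/(N\bar X)$. By symmetry, for $z\in\{1,4/3\}$,
\[
\E[Y'^z\phi(\omega')]=\E\big[(\bar X/X_1)^{z-1}Y_1^z\phi(\omega_1)\big].
\]
The case $z=1$ shows that the pair is proper. Let $U\doteq N^{-1}\sum_{b\ge2}X_b$. Then $(\bar X/X_1)^{1/3}\le N^{-1/3}+(U/X_1)^{1/3}$. The variable $U$ is independent of the first copy, and $\E[U^{1/3}]\le Q^{1/3}$. Finally,
\[
\E[X_1^{-1/3}Y_1^{4/3}\phi(\omega_1)]=\E[Y_1\nu(\omega_1)^{1/3}\phi(\omega_1)]\le\sum_\omega f(\omega)\,\E[\nu(\omega)]^{1/3}\phi(\omega),
\]
by properness and Jensen's inequality. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}
(i) Let $\mathcal F_t$ contain everything that happens up to the arrival at $S_t$. Let $G_{k,t}\doteq\sum_{i\ge t}\rho^k_{t:i}R_{i+1}\ge0$. On the event $w_k(H_t)>0$, backward induction gives
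\[
\E[G_{k,t}\mid\mathcal F_t,\mu_t]=\sum_{a:\,\mu_t(a)>0}\pi^{(k)}_t(a|S_t)\,q_{k,t}(S_t,a)=v_{k,t}(S_t),
\]
because admissibility makes the omitted terms zero. So $G_k$ is unbiased. Next,
\[
G_k^2=\sum_t(\rho^k_{0:t})^2R_{t+1}(R_{t+1}+2G_{k,t+1}).
\]
Conditioning term $t$ on $(\mathcal F_t,\mu_t,A_t)$ yields
\begin{equation}\label{eq:single}
\E[G_k^2]=\E\Big[\sum_t(\rho^k_{0:t})^2\,\hat r_{k,t}(S_t,A_t)\Big].
\end{equation}
Summing with weights $\lambda_k$ gives the equality in \eqref{eq:moment}.

We have $Q^*(h,a)>0$ exactly when some possible continuation ends at a pair with $c>0$. This happens exactly when $w_k(h,a)q_{k,t}(s,a)>0$ for some $k$. So admissibility means that $\mu_t(a)>0$ wherever $Q^*(H_t,a)>0$. Let $C_t\doteq\sum_{i\ge t}c(H_i,A_i)/\prod_{l=t}^i\mu_l(A_l)^2$. By backward induction and Cauchy--Schwarz,
\[
\E[C_t\mid\mathcal F_t,\mu_t]\ge\sum_{a:\,\mu_t(a)>0}\frac{Q^*(H_t,a)}{\mu_t(a)}\ge V^*(H_t).
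\]
Dropping the costs before time $d$ gives the inequality in \eqref{eq:moment}.

(ii) The policy $\mu^*$ is admissible, and it makes both inequalities in the last display equalities.

(iii) Use one state per time step, actions $\{0,1\}$, $\lambda_k=1$, and a single reward $1$ at the last step. The targets play action $0$ with probabilities $\pi_1=\frac12+\theta$ and $\pi_2=\frac12-\theta$. The mixture $\mu^0$ has $G_k\le2$ and $\E[G_k]=1$, so $M^*\le4$.

Suppose a Markov policy plays action $0$ with probability $m_t$ at time $t$. Then $\E[G_k^2]=\prod_t\chi_{k,t}$, where
\[
\chi_{k,t}=1+\frac{(\pi_k-m_t)^2}{m_t(1-m_t)}\ge1+4(\pi_k-m_t)^2.
\]
Thus $\chi_{1,t}\chi_{2,t}\ge1+8\theta^2$, and the AM--GM inequality gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:greedy}}
Write $V,Q$ for the values of $\mu$ and $V',Q'$ for those of $\mu'$. Let $Z(h)\doteq\sum_a\sqrt{Q(h,a)}$, so that $Z^2\le V$.

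(i) Let $\gamma\doteq e^{x/2}$ and
\[
F(y,z)\doteq\frac{2\gamma\sqrt{yz}-y}{2\gamma-1}.
\]
On $[0,\infty)^2$ this function is concave and positively homogeneous, hence superadditive. It satisfies $F(y,y)=y$, and it is nondecreasing in $y$ for $y\le\gamma^2z$.

We show $V'\le F(V,\bar V)$ by backward induction. Both sides vanish at time $T$. If the claim holds at time $t+1$, then at time $t$,
\[
Q'\le F(\bar c,\bar c)+\sum_{s'}p\,F(V,\bar V)\le F(Q,\bar Q).
\]
Therefore
\begin{align*}
V'=Z\sum_a\frac{Q'}{\sqrt Q}&\le Z\sum_a\frac{2\gamma\bar Q^{1/2}-Q^{1/2}}{2\gamma-1}=F(Z^2,\bar V)\\
&\le F(V,\bar V).\tag*{($Z^2\le V\le\gamma^2\bar V$)}
\end{align*}
It follows that $V'\le F(\gamma^2\bar V,\bar V)=e^{g(x)}\bar V$, where $g(x)\doteq x-\ln(2e^{x/2}-1)$. Now $g(0)=0$ and
\[
g'(x)=\frac{\gamma-1}{2\gamma-1}\le\min\big(\tfrac12,\,1-e^{-x/2}\big)\le\tfrac12\min(1,x).
\]
Hence $g(x)\le x\min(1,x)/2$.

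(ii) Call the sum $A(h,a)$, and write $h'=(h,a,s')$. Splitting off the first step of $\omega$ and using backward induction,
\begin{align*}
A(h,a)&=\bar c(h,a)+\sum_{s'}p(s'|s,a)\sum_{a'}\E[\nu(a'|h')]\,\frac{Z(h')^2}{Q(h',a')}\,A(h',a')\\
&\le\bar c(h,a)+\sum_{s'}p(s'|s,a)Z(h')^2\le Q(h,a).
\end{align*}
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Each $\mu^j$ is fresh and supported exactly on the live actions, so it is admissible. Write $V^j,Q^j$ for its values \eqref{eq:values}. These are deterministic numbers, since they average over the coins of $\mu^j$.

\textbf{Step 1: Level zero.}
Fix a live pair $(h,a)$. In $\mathrm{Draw}_0$, the mean of $D_i$ given $k$ and $(H_i,A_i)$ is $\hat r_{k,i}(S_i,A_i)$. The probability of choosing $k$ and following a given continuation to $(h_i,a_i)$ is $w_k(h_i,a_i)/W(h,a)$ times its transition probabilities. So $\mathrm{Draw}_0$ is proper for $f$. By Lemma~\ref{lem:resample}, every $\mathrm{Draw}_j$ is proper, and the score from $\mathrm{Score}_j$ has mean $Q^j(h,a)$.

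The sum of the $\bar D_l$ is $\zeta^2$ plus the square of the remaining return, so it is at most $2$. Also $w_k(H_i,A_i)\le W(H_i,A_i)=W(h,a)\mu^0(\omega)$. Hence $Y\le2W(h,a)^2\mu^0(\omega)$, and so $Q^0\le2W^2$.

At time $T-1$, we have $\bar Q\ge\zeta^2\sum_kw_k^2\ge\zeta^2W^2/K$. This bound passes to earlier times by \eqref{eq:bellman}, because $\sum_aW(h,a)=W(h)$. Altogether,
\begin{equation}\label{eq:zero}
2W^2/\Gamma_0\le\bar Q\le Q^0\le2W^2,\qquad V^0\le2W^2\le\Gamma_0\bar V,\qquad Y\le\Gamma_0\bar Q\,\mu^0(\omega),
\end{equation}
where $Y$ is the weight returned by $\mathrm{Draw}_0$.

\textbf{Step 2: The induction hypothesis.}
For $j\ge1$, let $\tilde\mu^j\propto\sqrt{Q^{j-1}}$ be the exact greedy policy. We prove by induction on $j$ that, everywhere,
\begin{equation}\label{eq:ind}
V^j\le\Gamma_j\bar V,\qquad\text{and for }j\ge1,\quad\E\big[(\tilde\mu^j(a|h)/\mu^j(a|h))^2\big]\le e^{4\eta_j}.
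\end{equation}
The case $j=0$ is in \eqref{eq:zero}. Assume \eqref{eq:ind} up to level $j$. Then $Q^i\le\Gamma_i\bar Q$ for all $i\le j$. If $j\ge1$, independence and $e^{4\eta_jT}\le e^{2/3}<2$ give $\E[\mu^j(\omega)^{-2}]\le2\tilde\mu^j(\omega)^{-2}$. So by Lemma~\ref{lem:greedy}(ii), every fresh $\nu$ satisfies
\begin{equation}\label{eq:star}
\sum_\omega f(\omega)\,\E[\nu(\omega)]\,\E[\mu^j(\omega)^{-2}]\le2\Gamma_{j-1}\bar Q.
\end{equation}

\textbf{Step 3: A moment bound for the scores.}
Let $\phi(\omega)\doteq\E[\mu^j(\omega)^{-4/3}]$. For $0\le i\le j$, let $B_i\doteq\E[Y^{4/3}\phi(\omega)]$ with $(\omega,Y)$ from $\mathrm{Draw}_i(h,a)$. We claim that
\begin{equation}\label{eq:B}
B_i\le4\Gamma_{i-1}\bar Q^{4/3}.
\end{equation}

For $i=0$, we have $\E[Y^2\mu^j(\omega)^{-2}]\le2\Gamma_0^2\bar Q^2$. If $j=0$, this follows from \eqref{eq:zero}. If $j\ge1$, bound one factor $Y$ by \eqref{eq:zero}, then use properness and \eqref{eq:star} with $\nu=\mu^0$. Jensen's inequality gives $B_0\le(2\Gamma_0^2\bar Q^2)^{2/3}$, which implies \eqref{eq:B}.

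For $1\le i\le j$, we apply Lemma~\ref{lem:resample} with $\nu=\mu^{i-1}$. The sum in that lemma satisfies
\begin{align*}
&\sum_\omega f(\omega)\,\E[\mu^{i-1}(\omega)]^{1/3}\phi(\omega)\\
&\le\sum_\omega f(\omega)\,\E[\mu^{i-1}(\omega)]^{1/3}\,\E[\mu^j(\omega)^{-2}]^{2/3}\tag*{(Jensen)}\\
&\le\Big(\sum_\omega f(\omega)\frac{\E[\mu^{i-1}(\omega)]}{\bar\mu(\omega)^2}\Big)^{1/3}\Big(\sum_\omega f(\omega)\bar\mu(\omega)\E[\mu^j(\omega)^{-2}]\Big)^{2/3}\tag*{(H\"older)}\\
&\le\bar Q^{1/3}(2\Gamma_{j-1}\bar Q)^{2/3}.
\end{align*}
In the last line, the first factor uses Lemma~\ref{lem:greedy}(ii) for $\bar\mu$, which is its own greedy policy. The second uses \eqref{eq:star} with $\nu=\bar\mu$. Since $Q^{i-1}\le\Gamma_{i-1}\bar Q$ and $\Gamma_{j-1}\le\Gamma_{i-1}$, we obtain
\[
B_i\le N_i^{-1/3}B_{i-1}+2\Gamma_{i-1}\bar Q^{4/3}.
\]
As $N_i^{1/3}\ge40\Gamma_{i-2}$, this proves \eqref{eq:B} by induction on $i$.

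\textbf{Step 4: The next level.}
Let $X$ be a score from $\mathrm{Score}_j(h,a)$. By \eqref{eq:B} and $\bar Q\le Q^j$,
\[
\E|X/Q^j-1|^{4/3}\le4\Gamma_{j-1}+1\le5\Gamma_{j-1}.
\]
For independent centered variables and $1\le z\le2$, \citet{vonbahr1965} prove $\E|\sum_b\xi_b|^z\le2\sum_b\E|\xi_b|^z$. By Markov's inequality, an average of $N_{j+1}$ scores has relative error above $\eta_{j+1}$ with probability at most
\[
10\,\Gamma_{j-1}N_{j+1}^{-1/3}\eta_{j+1}^{-4/3}\le\tfrac14.
\]
By Hoeffding's inequality, the median has such an error with probability at most $e^{-n_{j+1}/8}\le\eta_{j+1}/(2\Gamma_0^4)$. The clipping interval contains $Q^j$, by \eqref{eq:zero} and $\bar Q\le Q^j\le\Gamma_0\bar Q$. So clipping does not increase the error, and Lemma~\ref{lem:alloc} applies with $C=\Gamma_0^2$. This proves the second part of \eqref{eq:ind} for $j+1$.

In particular, $\E[1/\mu^{j+1}(a|h)]\le e^{2\eta_{j+1}}/\tilde\mu^{j+1}(a|h)$. Thus \eqref{eq:values} and Lemma~\ref{lem:greedy}(i) give
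\[
V^{j+1}\le e^{2\eta_{j+1}T}\,V^{\tilde\mu^{j+1}}\le e^{x_{j+1}/3}\,e^{2x_{j+1}/3}\,\bar V=\Gamma_{j+1}\bar V,
\]
which closes the induction.

\textbf{Step 5: Accuracy.}
We have $\bar V^{1/2}\le(V^*)^{1/2}+\zeta W$. Indeed, the analogous inequality for $\bar Q$ holds at time $T-1$ by the definition of $\bar c$. At earlier times it follows inductively from Minkowski's inequality. Summing over actions gives the inequality for $\bar V$.

At time $0$, $W\le K$ and $V^*\le\bar V\le2K^2$, so $\bar V\le V^*+4\zeta K^2$. Since $\Gamma_L\le\kappa(1+2\zeta)$,
\[
M(\mu^L)\le\kappa(1+2\zeta)\,\E[\bar V(S_0)]\le\kappa M^*+8\kappa\zeta K^2=\kappa M^*+\eps.
\]

\textbf{Step 6: Cost.}
We have $x_0=O(\ln(2K/\eps))$ and $x_{j+1}\le\frac34x_j$. If $\kappa\ge2$, this gives $L=O(\ell)$. If $\kappa<2$, then $x_j\le\frac12$ after $O(\log x_0)$ steps. From there $x_{j+1}\le x_j^2$, so $O(\log\log(1/\zeta))$ more steps reach $\zeta$. Again $L=O(\ell)$.

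The weights $w_k$ are carried along with each history, so $\mathrm{Score}_0$ makes $E_0=O(T)$ queries. Define $E_j\doteq3T|\fA|n_jN_jE_{j-1}$. By induction, $E_j$ bounds the cost of one call to $\mathrm{Draw}_j$ plus $T$ calls to $\mu^j$. An episode therefore costs at most $E_L$. With $y_j\doteq\min(1,x_j)$,
\[
n_jN_j=O\big(x_0\,\Gamma_{j-2}^3\,T^5y_j^{-5}\big).
\]
Since $\sum_{j\ge0}x_j\le4x_0$, we have $\prod_{j=1}^L\Gamma_{j-2}\le\Gamma_0^6$. Since $y_{j+1}\le y_j^2$, we have $\prod_{j=1}^Ly_j\ge y_L^2$. For $L\ge1$, $x_{L-1}>\zeta$ gives $y_L\ge\frac34\zeta^2$. Therefore
\[
E_L\le\poly(K/\eps)\cdot T\cdot\big(O(x_0)\,|\fA|T^6\big)^L.
\]
Finally, $O(x_0)^L=\exp(O(\log^2x_0))\le\poly(K/\eps)$. The same recursion counts arithmetic operations if we start from $E_0=O(TK|\fA|)$. \qed

\subsection{Proofs of Corollaries~\ref{cor:each} and \ref{cor:model}}
\textbf{Defending a policy.}
Let $\mu$ be fresh and admissible, and let $\alpha\in(0,\frac12]$. Write $m(h)\doteq K^{-1}\sum_k\prod_{i<t}\pi^{(k)}_i(a_i|s_i)$, and define $m(h,a)$ likewise. The \emph{defended} policy calls $\mu$ at each step, maintains $P_t\doteq\prod_{i<t}\mu_i(A_i)$, and announces
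\[
\nu_t(a)\doteq\frac{(1-\alpha)P_t\,\mu_t(a)+\alpha\,m(H_t,a)}{(1-\alpha)P_t+\alpha\,m(H_t)}.
\]
The product $\prod_{i\le t}\nu_i(A_i)$ telescopes to $(1-\alpha)P_{t+1}+\alpha\,m(H_t,A_t)$. So $\nu$ is admissible in every environment. Its ratios $\rho^k_{0:t}$ are at most $K/\alpha$, and at most $1/(1-\alpha)$ times those of $\mu$.

A change of measure in \eqref{eq:single} gives
\begin{equation}\label{eq:onpolicy}
\E[G_k^2]=\E_{\pi^{(k)}}\Big[\sum_tD_t\,\rho^k_{0:t}\Big].
\end{equation}
On the right, the trajectory follows $\pi^{(k)}$, and the behavior policy is only called to compute the ratios. Since $\sum_tD_t\le1$, the sum lies in $[0,K/\alpha]$ for $\nu$. Also $M(\nu)\le M(\mu)/(1-\alpha)\le(1+2\alpha)M(\mu)$. Applying \eqref{eq:onpolicy} to the policy $m(h,a)/m(h)$, whose ratios are at most $K$, shows that $M^*\le K\sum_k\lambda_k$.

\textbf{Corollary~\ref{cor:each}.}
Let $\alpha\doteq\eps/(12K)$. For a positive probability vector $\lambda$, let $\nu^\lambda$ be the defended $(1,\eps/3)$-accurate planner. Put $g_k(\lambda)\doteq\V_{\nu^\lambda}(G_k)-\beta_k$. We have $M^*\le K$, and the hypothesis gives $M^*\le\sum_k\lambda_k(\beta_k+J_k^2)$. Hence
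\[
\sum_k\lambda_kg_k(\lambda)\le\eps/3+2\alpha(K+1)\le2\eps/3.
\]
To estimate $g_k(\lambda)$ without bias, simulate the sum in \eqref{eq:onpolicy}. Then subtract $\beta_k$ and the product of two independent simulated returns of $\pi^{(k)}$. The estimate $\hat g_k$ has absolute value at most $K/\alpha$.

Choose $\lambda^1,\dots,\lambda^n$ by exponential weights on these estimates. For gains bounded by $K/\alpha$ in absolute value, this method guarantees
\[
\sum_i\hat g^i_k-\sum_i\langle\lambda^i,\hat g^i\rangle\le(K/\alpha)\sqrt{2n\ln K}\quad\text{for all }k
\]
\citep[Theorem 2.2]{cesa2006}. Taking expectations, some $n=\poly(K/\eps)$ gives $n^{-1}\sum_i\E[g_k(\lambda^i)]\le\eps$ for all $k$.

The planner performs this computation, picks $i$ uniformly, and plays $\nu^{\lambda^i}$. Given these choices, $G_k$ is unbiased. So its variance is the mean of its conditional variance, which is at most $\beta_k+\eps$. \qed

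\textbf{Corollary~\ref{cor:model}.}
Let $\tilde M$ denote the objective in the simulated MDP. By \eqref{eq:onpolicy}, every defended policy has $|M-\tilde M|\le K^2\Delta/\alpha$. Defending the optimal policy of the environment shows that
\[
\tilde M^*\le M^*+2\alpha K^2+K^2\Delta/\alpha.
\]
Let $\nu$ be the defended $(1,\eps)$-accurate planner that queries the simulator. It is admissible in the environment, and
\[
M(\nu)\le(1+2\alpha)(\tilde M^*+\eps)+K^2\Delta/\alpha\le\tilde M^*+\eps+4\alpha K^2+K^2\Delta/\alpha.
\]
Combining the two bounds proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
The notation introduced in this proof is local to it. Let $\Lambda\doteq\ln(K/\eps)$ and $L\doteq\lceil\ell-7\rceil\ge1$. Since $2^\ell\le2\Lambda/\ln(2\kappa)$ and $\ln(512\kappa)\le9\ln(2\kappa)$,
\begin{equation}\label{eq:levels}
(K/\eps)^{2^{-L}}\ge(512\kappa)^2.
\end{equation}
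In particular $L\le\Lambda$. Choose $n=2^d$ with $16\kappa<n\le32\kappa$, and set
\[
m\doteq\lfloor T/(2L)\rfloor,\qquad b\doteq\big\lfloor\sqrt{m/\Lambda}\,/16\big\rfloor.
\]
The assumption on $T$ gives $m/\Lambda\ge T/(4\Lambda^2)\ge2^{14}\sqrt T$, so $b\ge4T^{1/4}$. It also gives $T-d-Lm\ge1+\log_2K$.

\textbf{The instances.}
States are the nodes of a tree and record everything that has happened.
\begin{itemize}
\item The first $d$ steps are deterministic and lead to $n$ \emph{nodes of level $L$}.
\item A node of level $l\ge1$ is the root of a \emph{block} of $m$ steps. In each step the agent picks $a\in\{0,1\}$ and the environment draws a fair bit $z$. In the last transition the environment also draws $y$ uniformly from $\{1,\dots,B\}$, where $B$ is a large integer. An \emph{exit} is a pair $(e,y)$, where $e$ is one of the $4^m$ paths of actions and bits. Each exit is a node of level $l-1$.
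\item Below a node of level $0$, all remaining steps are deterministic.
\end{itemize}
Until level $0$ is reached, all targets act uniformly. Every node of level $0,\dots,L$ has a \emph{type}, $\lo$ or $\hi$. Below a level-$0$ node of type $\lo$, all targets always play action $0$, and every final reward is $\sqrt\eps$. Below one of type $\hi$, the targets play $K$ fixed distinct action sequences, and every final reward is $1$. All other rewards vanish.

The instance is determined by the types at level $0$, and the transition function does not depend on them. A query can be answered by reading at most one such type. If $\eps=1$, the reward function is fixed as well, and all value functions equal $1$.

For a history $h$ of time $t$ at or above level $0$, let $u(h)\doteq4^tV^*(h)$. By \eqref{eq:bellman}, a level-$0$ node has $u=u_0^{\lo}\doteq K\eps$ or $u=u_0^{\hi}\doteq K^2$, according to its type. Above level $0$,
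\begin{equation}\label{eq:u}
u(h)=\Big(\frac12\sum_a\sqrt{\E_{s'}[u(h,a,s')]}\Big)^2.
\end{equation}
So all values of $u$ lie in $[K\eps,K^2]$. In particular $M^*\ge\eps$, and an accurate planner has
\begin{equation}\label{eq:acc}
M\le2\kappa M^*.
\end{equation}

\textbf{Random types.}
Given the types at level $l\ge1$, we draw the types at level $l-1$ independently for each block. Give each internal node $v$ of the block an independent fair bit $\sigma_v$. The edge $(a,z)$ out of $v$ has \emph{increment}
\[
\sigma_v\oplus a\ \text{ if the root has type }\lo,\qquad\sigma_v\oplus z\ \text{ if the root has type }\hi.
\]
Let $N_e$ be the sum of the increments along the path $e$. Given these bits, each exit $(e,y)$ independently has type $\hi$ with probability
\[
\Psi_l(N_e)\doteq\min\{1,\max\{0,(N_e-\theta_l)/b\}\}.
\]

\begin{lemma}[Gap]\label{lem:gap}
There are integers $\theta_l$ and constants $u_l^{\lo},u_l^{\hi}$, none depending on $B$, with the following properties. As $B\to\infty$, the value $u$ of a level-$l$ node of type $\tau$ converges in probability to $u_l^\tau$. Moreover $u_L^{\hi}\ge n^2u_L^{\lo}$.
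\end{lemma}
\begin{proof}
We use induction on $l$. Let
\[
F(N)\doteq u_{l-1}^{\lo}+(u_{l-1}^{\hi}-u_{l-1}^{\lo})\Psi_l(N).
\]
Given the bits $\sigma_v$, the values of the $B$ exits of a path $e$ are independent and bounded, and their common mean tends to $F(N_e)$. So their average tends to $F(N_e)$ in probability. By \eqref{eq:u}, the value of the root is a fixed continuous function of these $4^m$ averages.

In a block of type $\hi$, the increment ignores $a$, and the two values of $z$ give increments $0$ and $1$. In a block of type $\lo$, the roles of $a$ and $z$ are exchanged. Unrolling \eqref{eq:u} therefore gives, for every choice of the bits, the limits
\[
u_l^{\hi}=\E[F(N)],\qquad u_l^{\lo}=\E\big[\sqrt{F(N)}\big]^2,\qquad N\sim\mathrm{Bin}(m,\tfrac12).
\]

Write $g_l\doteq u_l^{\hi}/u_l^{\lo}\le e^\Lambda$, and suppose $g\doteq g_{l-1}\ge2$. Let $\theta_l$ be the least integer with $\Pr(N>\theta_l)\le g^{-1/2}$. Then
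\[
u_l^{\lo}\le u_{l-1}^{\lo}\big(1+\sqrt g\,\Pr(N>\theta_l)\big)^2\le4u_{l-1}^{\lo}.
\]
Put $x\doteq\sqrt{m\Lambda}$, so that $b\le x$ and $bx\le m/16$. Hoeffding's inequality gives $\Pr(N>m/2+x)\le e^{-2\Lambda}\le g^{-2}$. For an integer $0\le i\le m/2+x$,
\[
\frac{\Pr(N=i+b)}{\Pr(N=i)}=\prod_{j=0}^{b-1}\frac{m-i-j}{i+j+1}\ge\Big(\frac{m/2-2x}{m/2+2x}\Big)^b\ge1-\frac{8bx}m\ge\frac12.
\]
Since $\Pr(N\ge\theta_l)>g^{-1/2}$, it follows that
\[
\Pr(N\ge\theta_l+b)\ge\tfrac12(g^{-1/2}-g^{-2})\ge\tfrac14g^{-1/2}.
\]
On this event $F(N)=g\,u_{l-1}^{\lo}$. Hence $u_l^{\hi}\ge\frac14\sqrt g\,u_{l-1}^{\lo}$, and $g_l\ge\sqrt{g_{l-1}}/16$.

Equivalently, $256g_l\ge(256g_{l-1})^{1/2}$. With $g_0=K/\eps$ and \eqref{eq:levels}, every $l\le L$ has
\[
g_l\ge(K/\eps)^{2^{-l}}/256\ge1024\kappa^2\ge n^2.
\]
This also justifies the assumption $g_{l-1}\ge2$ at each step.
\end{proof}

\begin{lemma}[Hiding]\label{lem:hide}
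Let $l\ge1$. For every randomized algorithm that adaptively reads types at level $l-1$, there is one that reads only types at level $l$ and has the following property. For each fixed assignment of the types at level $l$, its output has the same distribution, and its expected number of reads is at most $T^{-1/8}$ times as large.
\end{lemma}
\begin{proof}
We may assume that no exit is read twice. The new algorithm runs the old one and generates each block lazily.

Consider the $j$th read $(e,y)$ inside some block. For each internal node $v$ on $e$ that no earlier read has visited, record the edge $(a_v,z_v)$ by which $e$ leaves $v$, and draw a fair bit $\xi_v$. Set
\[
\sigma_v^{\lo}\doteq\xi_v\oplus a_v,\qquad\sigma_v^{\hi}\doteq\xi_v\oplus z_v.
\]
For both types $\tau$, compute the sum $N_e^\tau$ from the bits $\sigma^\tau_v$ and the increment rule of type $\tau$. Draw a fresh uniform $U\in[0,1]$. The answer is $\hi$ exactly when $U<\Psi_l(N_e^\tau)$ for the true root type $\tau$. We read $\tau$ only if the two candidate answers differ and $\tau$ has not been read before.

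For the true type, each $\sigma_v^\tau$ is a fair bit independent of everything generated earlier. So the answers have exactly the right joint distribution.

If $e$ leaves $v$ by the recorded edge, both candidate increments equal $\xi_v$. Otherwise $v$ is the node where $e$ separates from the earlier read that first visited $v$. Each earlier read separates from $e$ at no more than one node. Hence $|N_e^{\lo}-N_e^{\hi}|\le j-1$. Since $\Psi_l$ is $(1/b)$-Lipschitz, the candidate answers differ with conditional probability at most $(j-1)/b$.

Let $J$ be the total number of reads inside this block. Its root type is read with probability at most
\[
\sum_{j\le\sqrt b}\Pr(J\ge j)\,\frac{j-1}b+\Pr(J>\sqrt b)\le\frac{2\,\E[J]}{\sqrt b}\le T^{-1/8}\,\E[J].
\]
Summing over the blocks proves the lemma.
\end{proof}

\textbf{Completing the proof.}
Suppose that an accurate planner has cost at most $T^{L/8}$ on all these instances. Run it for $d$ steps and output the level-$L$ node $I$ that it reaches. This is an algorithm that reads types at level $0$. Apply Lemma~\ref{lem:hide} for $l=1,\dots,L$. We obtain an algorithm that reads only the $n$ types at level $L$. For every assignment of these types, it makes at most one read in expectation, and its output is distributed as $I$.

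Now give type $\hi$ to one uniformly random level-$L$ node $I^*$, and type $\lo$ to the others. The reduced algorithm behaves as on the all-$\lo$ assignment until it reads $I^*$. The all-$\lo$ run is independent of $I^*$. It reads $I^*$ with probability at most $1/n$, and it outputs $I^*$ with probability $1/n$. Hence
\[
\Pr(I=I^*)\le2/n.
\]

Return to the original planner, and let $P\doteq\prod_{t<d}\mu_t(A_t)$. Admissibility forces full support in the first $d$ steps. So on every instance, $\E[\mathbf 1\{I=i\}/P]=1$ for each level-$L$ node $i$. Averaging over the instance as well, Cauchy--Schwarz gives
\[
\E\big[\sqrt{u(I^*)}\big]^2=\E\Big[\mathbf 1\{I=I^*\}\frac{\sqrt{u(I)}}P\Big]^2\le\frac2n\,\E\Big[\frac{u(I)}{P^2}\Big]\le2n\,\E[M].
\]
The last step is \eqref{eq:moment}, with $V^*(H_d)=u(I)/n^2$. By \eqref{eq:acc}, the right side is at most $4\kappa n\,\E[M^*]$.

Let $B\to\infty$. By Lemma~\ref{lem:gap} and bounded convergence, the left side tends to $u_L^{\hi}$. By \eqref{eq:u},
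\[
\E[M^*]\to\frac1{n^2}\Big(\sqrt{u_L^{\hi}}+(n-1)\sqrt{u_L^{\lo}}\Big)^2\le\frac{4u_L^{\hi}}{n^2}.
\]
Thus $n\le16\kappa$, contradicting the choice of $n$. So on some instance the cost exceeds $T^{L/8}\ge T^{(\ell-7)/8}$. \qed

\end{document}
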